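\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\tcbset{boxsep=0mm,boxrule=0pt,colframe=white,arc=0mm,left=0.5mm,right=0.5mm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Aloo}{A_{\mathrm{LOO}}}
\newcommand{\Atest}{A_{\mathrm{test}}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Leave-one-out Accuracy Tracks Test Accuracy\\ for Interpolating ReLU Kernels on Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
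\maketitle

\begin{abstract}
\citet{bhl} observed that the leave-one-out (LOO) accuracy of an infinitely wide ReLU network, trained to interpolation, nearly coincides with its test accuracy. We prove that this holds for every data distribution on the sphere, in every dimension, at all but a vanishing fraction of sample sizes. Nothing is assumed about the labels: no noise, no margin and no smooth target. Averaged over $\sqrt n$ consecutive sample sizes, the mean squared difference is $O(n^{-1/2}\log n)$ for two classes, which is optimal up to the logarithm, and $O(n^{-1/4}\log n)$ for any fixed number of classes. The result follows from a theorem for arbitrary kernels. LOO accuracy is reliable for \emph{every} labelling unless the test loss under \emph{random} labels comes within logarithmic factors of $n$, the scale of the double descent spike. Our main tool is an inequality of Littlewood--Offord type for kernel predictions, whose only source of randomness is the sampling of the training set.
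\end{abstract}

\section{Introduction}

A network that interpolates its training data has perfect training accuracy whatever its test accuracy, and bounds based on uniform convergence can be vacuous for it \citep{nk}. Can the test accuracy nevertheless be read off the training set? \citet{bhl} proposed the leave-one-out error for this purpose. In the kernel regime \citep{jacot} they derived a closed formula for the multi-class LOO accuracy at zero regularization. Their experiments show it following the test accuracy across sample sizes, noise levels, widths and pre-trained features.

The available guarantees do not explain this agreement. Uniform stability degenerates as the regularization vanishes, and results that reach the interpolating regime require independent or well-concentrated features. Accuracy adds a difficulty of its own. It is discontinuous, so an arbitrarily small change in the scores can change the predicted class of most inputs. One usually excludes this by assuming that few scores are nearly tied, but that is an assumption on the very model being evaluated.

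We show that for the ReLU neural tangent kernel (NTK) none of these assumptions is needed. Our contributions are the following.
\begin{itemize}
\item For every kernel, ridge and distribution, we bound the error of the LOO accuracy by a quantity that does not involve the labels. It measures how strongly the model amplifies random labels (Theorem~\ref{thm:general}).
\item We prove that kernel predictions rarely lie within one sample's influence of a given threshold, even when labels are deterministic (Lemma~\ref{lem:lo}).
\item We deduce distribution-free and dimension-free guarantees for the ReLU NTK with at least two hidden layers, and for the Laplace kernel. They cover the exact accuracy and, at the parametric rate, clipped Lipschitz losses (Theorem~\ref{thm:ntk}).
\item We show that the two-class rate is optimal up to a logarithm, that exceptional sample sizes do occur, and that the conclusion is false for some kernels (Propositions~\ref{prop:lower} and~\ref{prop:spike}).
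\end{itemize}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:results} states and explains the results, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendix.

\section{Related Work}\label{sec:related}

Distribution-free guarantees for LOO accuracy go back to \citet{rw} for nearest neighbour rules. The closest ancestor of our result is the work of \citet{dw} on potential function rules. There the score is a sum of independent terms, so classical anti-concentration applies. In kernel regression each term depends on the entire sample through a matrix inverse. \citet{kr} and \citet{be} developed the general link between stability and LOO, and \citet{nuw} obtained minimax limits for cross-validation from the majority rule. We also use that rule as a lower bound.

For ridge regression, including the ridgeless limit, \citet{patil21,patil22} proved consistency of LOO for the risk and for functionals of the error distribution. They assume that the features are linear images of independent coordinates, in a dimension proportional to $n$. \citet{rzm} gave finite-sample bounds for penalized generalized linear models, and \citet{ms} treated generalized cross-validation for kernels whose eigenfunctions concentrate. The response of kernel interpolants to noise is studied by \citet{mallinar}, \citet{haas}, \citet{bs} and \citet{cheng}. The upper bounds in that line depend on the eigendecomposition of the kernel under the input law, so we prove from scratch the estimate that we need.

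Our proofs borrow several ideas. We use the Kabanov--Skorohod integral of a Poisson process \citep{last}, which \citet{lm} applied to estimation from convex hulls and their generalizations. Lemma~\ref{lem:lo} is modelled on the inequality of \citet{erdos}. Lemma~\ref{lem:tensor} was suggested by the weighted positivity method of \citet{mm}. The singularities of the NTK were analysed by \citet{cx} and \citet{bb}.

\section{Setting and Background}\label{sec:setting}

Data points $z=(x,y)$ are drawn from a distribution $\cD$. The target $y\in\R^C$ is a one-hot vector with class $y^*$. A model $f$ predicts the class with the largest score $f_q(x)$, with ties going to the smallest index. All maps are assumed measurable. We write $\lesssim$ for inequality up to an absolute constant, unless stated otherwise, and $\circ$ for the entrywise product of matrices.

\subsection{Kernel Regression}
Fix a positive semi-definite kernel $K$ and a ridge $\lambda\ge0$. A training list $T=(z_i)_i$ with Gram matrix $\bm K$ produces the model
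\[
f_T(x)=\sum_i \ell_i(x;T)\,y_i,\qquad \ell(x;T)=(\bm K+\lambda I)^{-1}\bm K_x,\qquad (\bm K_x)_i=K(x,x_i).
\]
At $\lambda=0$ we take the limit $\bm K^\dagger\bm K_x$, so repeated inputs are allowed. The \textbf{weights} $\ell_i$ do not depend on the labels. We write $T+z$ and $T-z$ for adding and removing one copy of $z$.

\subsection{Neural Tangent Kernels}
Consider a fully connected, bias-free ReLU network with $L$ weight layers, and inputs on the unit sphere of $\R^d$. Up to a constant factor, its NTK is $\Theta_L(\langle x,x'\rangle)$, where $\rho_1(u)=\Theta_1(u)=u$ and
\begin{gather*}
\rho_{l+1}=g_1(\rho_l),\qquad \Theta_{l+1}=\Theta_l\,g_0(\rho_l)+\rho_{l+1},\\
g_0(u)=\frac12+\frac{\arcsin u}{\pi},\qquad g_1(u)=u\,g_0(u)+\frac{\sqrt{1-u^2}}{\pi}.
\end{gather*}
At infinite width and zero initial output, gradient flow on the squared loss converges to $f_T$ with $\lambda=0$. We also consider the Laplace kernel $e^{-\|x-x'\|}$ on $\R^d$, whose bandwidth can be absorbed into $\cD$.

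\subsection{Leave-one-out Accuracy}
\begin{definition}
Let $h(z,T)=1$ if $f_T$ classifies $z$ correctly, and $h(z,T)=0$ otherwise. For a sample $S$, set
\[
\Aloo=\frac1{|S|}\sum_{z\in S}h(z,S-z),\qquad \Atest=\int h(z,S)\,\cD(dz).
\]
An average over the empty sample is zero.
\end{definition}
Thus $\Atest$ is the accuracy of the particular model fitted to all of $S$. When $G=(\bm K+\lambda I)^{-1}$ exists, block inversion gives
\begin{equation}\label{eq:closed}
\ell_j(x_i;S-z_i)=-G_{ij}/G_{ii}\qquad(i\ne j),
\end{equation}
so a single matrix inverse yields $\Aloo$. \citet{bhl} also treat the singular case.

We will see that LOO accuracy can fail completely at an isolated sample size. We therefore let the size fluctuate slightly. \textbf{Unless stated otherwise, $S$ consists of $N$ independent draws from $\cD$, where $N$ is Poisson with integer mean $n\ge2$.} We return to deterministic sizes in Theorem~\ref{thm:ntk}.

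\section{Leave-One-Out as a Provable Generalization Proxy}\label{sec:results}

We first give a criterion valid for every kernel. We then verify it for the NTK and examine its limits.

\subsection{Random Labels Control All Labels}
Let $W(x;T)=\sum_i\ell_i(x;T)^2$. If all labels are replaced by independent random signs, the expected squared test error at $x$ is $1+W(x;T)$. Define
\[
\Omega_n=\frac1n+\E\min\Big\{1,\frac{W(x;S)}{n}\Big\},
\]
where $x$ is an independent test input. So $\Omega_n$ is at most the random-label test loss divided by $n$. It depends on $\cD$ only through the law of the inputs.

\begin{tcolorbox}
\begin{theorem}\label{thm:general}
For every kernel, every $\lambda\ge0$ and every distribution $\cD$:
\begin{enumerate}
\item[(a)] If $C=2$, then $\E(\Aloo-\Atest)^2\lesssim\Omega_n^{1/2}\log n$.
\item[(b)] For every $C$, $\E(\Aloo-\Atest)^2\lesssim C^3\,\Omega_n^{1/4}\log n$.
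\item[(c)] For every $C$ and $0<\varepsilon\le1/2$, with $(x,y)$ an independent test point,
\[
\E(\Aloo-\Atest)^2\lesssim C\,\Omega_n^{1/2}\log\frac n\varepsilon+\PP\Big(\min_{q\ne y^*}|f_{S,y^*}(x)-f_{S,q}(x)|\le\varepsilon\Big).
\]
\end{enumerate}
\end{theorem}
\end{tcolorbox}

\paragraph{Intuition.} The mean squared error is governed by pairs of points in which \emph{each} changes the verdict on the other. Influence in one direction is harmless. For two classes, one member of such a pair must have a residual of size at least $1/2$. It then suffices to show that a point with a sizeable residual is rarely pivotal.

For a sum with independent random signs, this would be the Littlewood--Offord inequality. Here there are no random signs, and every sample alters the contribution of every other one. The next lemma supplies a substitute. For a map $\xi$ from data points to $[-1,1]$, write $f^\xi_T(x)=\sum_i\ell_i(x;T)\xi(z_i)$.

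\begin{tcolorbox}
\begin{lemma}\label{lem:lo}
Fix such a map $\xi$, an input $x_0$ and a threshold $t_0\in\R$, and put $F(T)=f^\xi_T(x_0)-t_0$. Let $z=(x,y)\sim\cD$ be independent of $S$, with residual $e=\xi(z)-f_S^\xi(x)$ and influence $\Delta=F(S+z)-F(S)$. For all $t\ge1$ and $0<\varepsilon\le1/2$,
\[
\PP\big(\Delta\ne0,\ |F(S)|\le t|\Delta|,\ |e|\ge\varepsilon\big)\lesssim t\,\Omega_n^{1/2}\log\frac n\varepsilon .
\]
\end{lemma}
\end{tcolorbox}

The influence of a point is its weight times its residual. We sort the points by the dyadic scales of these two factors, and show that points in the same class barely interact. The weights may occupy arbitrarily many scales. We therefore use test functions of which only $O(\log n)$ per residual scale matter at any value of $F$. With more than two classes, a pivotal point can also have an arbitrarily small residual. Part (b) handles this case by a second application of the lemma.

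\paragraph{Remark.} In part (c) the tolerance enters only logarithmically, and the proof allows fixed offsets to be added to the class scores. Draw these offsets once, independently and uniformly from $[0,n^{-10}]$, and take $\varepsilon=n^{-11}$. The last term then averages to at most $2C/n$. With this tie-breaking rule the bound $C\,\Omega_n^{1/2}\log n$ holds for any number of classes.

\medskip
Continuous losses are easier and enjoy a faster rate. Let $\pi(f)=f/\max\{1,\|f\|\}$. This clipping preserves the predicted class and never increases the squared error.

\begin{proposition}\label{prop:loss}
Let $\psi(\cdot,y)$ be $\Lambda$-Lipschitz on the unit ball with values in $[0,1]$. Define $L_{\mathrm{LOO}}$ and $L_{\mathrm{test}}$ like $\Aloo$ and $\Atest$, with $h(z,T)=\psi(\pi(f_T(x)),y)$. Then $\E(L_{\mathrm{LOO}}-L_{\mathrm{test}})^2\lesssim(1+\Lambda^2)\,\Omega_n$.
\end{proposition}

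\subsection{Dependence on the Sample Size}
For the NTK, the criterion follows from a deterministic estimate.

\begin{proposition}\label{prop:weights}
Let $K$ be the ReLU NTK of depth $L\ge3$ on the unit sphere. For every dimension, every $\lambda\ge0$, every finite list $T$ and every index $j$,
\[
\sum_{i\ne j}\ell_j(x_i;T-z_i)^2\le M_L,
\]
where $M_L$ depends only on $L$. For the Laplace kernel the sum is at most $2$.
\end{proposition}

This leads to our main result.

\begin{tcolorbox}
\begin{theorem}\label{thm:ntk}
For each $L\ge3$ there is a constant $c_L$ such that the ReLU NTK of depth $L$ satisfies the following, for every dimension, every $\lambda\ge0$ and every distribution of unit-norm inputs and labels:
\begin{align*}
\E(\Aloo-\Atest)^2&\le c_L\,n^{-1/2}\log n&&\text{if }C=2,\\
\E(\Aloo-\Atest)^2&\le c_L\,C^3\,n^{-1/4}\log n&&\text{for every }C,\\
\E(L_{\mathrm{LOO}}-L_{\mathrm{test}})^2&\le c_L\,(1+\Lambda^2)\,n^{-1}&&\text{for every }C.
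\end{align*}
The same bounds hold for samples of deterministic size $m$, on average over $n\le m\le n+\sqrt n$. They also hold for the Laplace kernel on $\R^d$, with an absolute constant.
\end{theorem}
\end{tcolorbox}

By Markov's inequality, LOO is therefore accurate at all but a vanishing fraction of the sizes in each such window, uniformly over distributions. The next result shows that the two-class exponent cannot be improved. It also shows that the exceptional sizes cannot be removed from Theorem~\ref{thm:general}, even when $\Omega_n\le3/n$.

\begin{proposition}\label{prop:lower}
Let $\lambda=0$ and $C=2$. For every $n\ge3$ there are distributions with deterministic labels such that:
\begin{enumerate}
\item[(a)] for the NTK of any depth $L\ge3$, and for the Laplace kernel, $\E(\Aloo-\Atest)^2\gtrsim n^{-1/2}$;
\item[(b)] for the Laplace kernel and a sample of size exactly $n$, with probability at least $1/3$ we have $\Aloo=0$ and $\Atest=1$.
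\end{enumerate}
\end{proposition}

\subsection{Double Descent}
Theorem~\ref{thm:general} gives consistency whenever the random-label test loss is $o(n/\log^4n)$. The scale $n$ is that of the lower bound on the double descent spike in \citet[Theorem~4.3]{bhl}. Indeed, let $\lambda=0$ and let $\bm K$ have rank $N-1$, with a unit null vector $v$ that has no zero entries. Then $W(x_i;S-z_i)=v_i^{-2}-1$, which is at least $N/2-1$ for half of the indices. Up to logarithms, only a spike of this order can make LOO fail throughout a window of sample sizes. Such a failure does occur for a model that remains at its interpolation threshold as the sample grows.

\begin{proposition}\label{prop:spike}
For all large $n$ there are a linear kernel and a distribution with deterministic labels such that, at $\lambda=0$, $\E(\Aloo-\Atest)^2\gtrsim1$.
\end{proposition}

\subsection{Transfer Learning}
Features learned on independent data define a fixed kernel, so Theorem~\ref{thm:general} applies to a linear head on any pre-trained network. Moreover, by \eqref{eq:mecke} below, the statistic
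\[
\frac1n+\frac1n\sum_{i}\min\Big\{1,\frac{W(x_i;S-z_i)}n\Big\}
\]
is unbiased for $\Omega_n$. The criterion can thus be assessed from unlabelled target inputs. If the head is an NTK on normalized features, or a Laplace kernel, then Theorem~\ref{thm:ntk} applies with no condition on the pre-trained network.

\section{Conclusion}\label{sec:conclusion}
The test accuracy of an interpolating ReLU network in the kernel regime can be recovered from its training set, on every distribution and at almost every sample size. For a general kernel the same is true unless random labels produce a loss of nearly the order of the double descent spike.

Some questions remain. We have not shown that the exponent $1/4$ for exact multi-class accuracy is optimal, and part (c) of Theorem~\ref{thm:general} suggests $1/2$. We do not know whether the NTK of a fixed depth has exceptional sample sizes, or whether $c_L$ is bounded in $L$. Our results do not cover the unclipped squared loss, or features learned from the sample being evaluated.

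\begin{thebibliography}{99}\small
\bibitem[Bachmann et al.(2022)]{bhl} G. Bachmann, T. Hofmann and A. Lucchi. Generalization through the lens of leave-one-out error. \emph{ICLR}, 2022. arXiv:2203.03443.
\bibitem[Barzilai and Shamir(2024)]{bs} D. Barzilai and O. Shamir. Generalization in kernel regression under realistic assumptions. \emph{ICML}, 2024. arXiv:2312.15995.
\bibitem[Bietti and Bach(2021)]{bb} A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. \emph{ICLR}, 2021.
\bibitem[Bousquet and Elisseeff(2002)]{be} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR}, 2, 2002.
\bibitem[Chen and Xu(2021)]{cx} L. Chen and S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. \emph{ICLR}, 2021.
\bibitem[Cheng et al.(2024)]{cheng} T. S. Cheng, A. Lucchi, A. Kratsios and D. Belius. A comprehensive analysis on the learning curve in kernel ridge regression. \emph{NeurIPS}, 2024. arXiv:2410.17796.
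\bibitem[Devroye and Wagner(1979)]{dw} L. Devroye and T. Wagner. Distribution-free performance bounds for potential function rules. \emph{IEEE Trans. Inform. Theory}, 25, 1979.
\bibitem[Erd\H{o}s(1945)]{erdos} P. Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 51, 1945.
\bibitem[Flajolet and Sedgewick(2009)]{fs} P. Flajolet and R. Sedgewick. \emph{Analytic Combinatorics}. Cambridge University Press, 2009.
\bibitem[Haas et al.(2023)]{haas} M. Haas, D. Holzm\"uller, U. von Luxburg and I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. \emph{NeurIPS}, 2023. arXiv:2305.14077.
\bibitem[Jacot et al.(2018)]{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem[Kearns and Ron(1999)]{kr} M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. \emph{Neural Computation}, 11, 1999.
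\bibitem[Last(2016)]{last} G. Last. Stochastic analysis for Poisson processes. In \emph{Stochastic Analysis for Poisson Point Processes}. Springer, 2016.
\bibitem[Last and Molchanov(2025)]{lm} G. Last and I. Molchanov. Poisson hulls. \emph{Bernoulli}, 31, 2025.
\bibitem[Mallinar et al.(2022)]{mallinar} N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin and P. Nakkiran. Benign, tempered, or catastrophic: Toward a refined taxonomy of overfitting. \emph{NeurIPS}, 2022.
\bibitem[Mayboroda and Maz'ya(2014)]{mm} S. Mayboroda and V. Maz'ya. Regularity of solutions to the polyharmonic equation in general domains. \emph{Invent. Math.}, 196, 2014.
\bibitem[Misiakiewicz and Saeed(2024)]{ms} T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.
\bibitem[Nachum et al.(2026)]{nuw} I. Nachum, R. Urbanke and T. Weinberger. Minimax limits of $k$-fold cross-validation via majority. \emph{COLT}, 2026. arXiv:2605.25859.
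\bibitem[Nagarajan and Kolter(2019)]{nk} V. Nagarajan and J. Z. Kolter. Uniform convergence may be unable to explain generalization in deep learning. \emph{NeurIPS}, 2019.
\bibitem[Patil et al.(2021)]{patil21} P. Patil, Y. Wei, A. Rinaldo and R. Tibshirani. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. \emph{AISTATS}, 2021.
\bibitem[Patil et al.(2022)]{patil22} P. Patil, A. Rinaldo and R. Tibshirani. Estimating functionals of the out-of-sample error distribution in high-dimensional ridge regression. \emph{AISTATS}, 2022.
\bibitem[Rahnama Rad et al.(2020)]{rzm} K. Rahnama Rad, W. Zhou and A. Maleki. Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. \emph{AISTATS}, 2020. arXiv:2003.01770.
\bibitem[Rogers and Wagner(1978)]{rw} W. Rogers and T. Wagner. A finite sample distribution-free performance bound for local discrimination rules. \emph{Ann. Statist.}, 6, 1978.
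\end{thebibliography}

\appendix
\section{Omitted Proofs}

Throughout, $\Omega=\Omega_n\in[1/n,2]$, and $z_1,z_2\sim\cD$ are independent of each other and of $S$. We write $D_zH(T)=H(T+z)-H(T)$. For a bounded function $u(z,T)$, let
\[
\delta(u)=\sum_{z\in S}u(z,S-z)-n\int u(z,S)\,\cD(dz),\qquad
Q(u)=|D_{z_2}u(z_1,S)|\,|D_{z_1}u(z_2,S)|.
\]
For bounded $H$, Lemma~\ref{lem:poisson} gives
\begin{equation}\label{eq:poisson}
\E[H(S)\delta(u)]=n\,\E[u(z_1,S)D_{z_1}H(S)],\qquad
\E\,\delta(u)^2\le n\,\E\,u(z_1,S)^2+n^2\,\E\,Q(u).
\end{equation}

\subsection{Preliminary Identities}

\paragraph{Reduction to pairs.} We have $n(\Aloo-\Atest)=\delta(h)-(N-n)\Aloo$. Hence
\begin{equation}\label{eq:pairs}
\E(\Aloo-\Atest)^2\le\frac4n+2\,\E\,Q(h).
\end{equation}
This uses only $0\le h\le1$.

\paragraph{Adding points.} Let $w(z,T;x_0)$ be the weight that $z=(x,y)$ receives at $x_0$ in the model trained on $T+z$. For $\lambda>0$, adding the point $(x,f_T(x))$ leaves the minimizer of the ridge objective unchanged. Linearity in the labels therefore gives
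\begin{equation}\label{eq:update}
f_{T+z}(x_0)=f_T(x_0)+w(z,T;x_0)\,\big(y-f_T(x)\big).
\end{equation}
This holds for arbitrary real labels, and it extends to $\lambda=0$ by taking limits.

Fix $x_0$ and $\xi$, and let $e(z,T)=\xi(z)-f_T^\xi(x)$. For $i=1,2$ write $w_i=w(z_i,S;x_0)$ and $e_i=e(z_i,S)$. A prime indicates that the other point has been added to $S$. Put
\[
a=w(z_2,S;x_1),\qquad b=w(z_1,S;x_2),\qquad \tau=\max\{|a|,|b|\}.
\]
Then
\begin{equation}\label{eq:two}
e_1'=e_1-ae_2,\qquad e_2'=e_2-be_1,\qquad w_1=w_1'+bw_2',\qquad w_2=w_2'+aw_1'.
\end{equation}
The first two identities are instances of \eqref{eq:update}. For the third, apply \eqref{eq:update} with $T=S+z_1$ and $z=z_2$, giving label $1$ to $z_1$ and label $0$ to all other points. The fourth is symmetric.

\paragraph{Two consequences of the definition of $\Omega$.} By \eqref{eq:mecke},
\[
\E\min\{1,a^2\}=\frac1n\E\sum_i\min\{1,\ell_i(x_1;S)^2\}\le\E\min\Big\{\frac Nn,\frac Wn\Big\}
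\le2\,\E\min\Big\{1,\frac Wn\Big\}+\E\Big(\frac Nn-1\Big)^2 .
\]
The last step uses $(s-2)_+\le(s-1)^2$. Also $|e_1|\le1+\sqrt{NW}\le3n$ when $N\le2n$ and $W\le n$. Therefore
\begin{equation}\label{eq:omega}
\E\min\{1,\tau^2\}\le4\Omega,\qquad \PP(|e_1|>3n)\le\Omega .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:lo}}

Let $\varphi$ be the odd function which, on $[0,\infty)$, vanishes outside $(1/2,4)$, equals $1$ on $[1,2]$, and is linear on $[1/2,1]$ and $[2,4]$. It is $2$-Lipschitz. Let $\theta$ be the odd function which equals $s$ for $s\in[0,8]$, then decreases with slope $-1/n$ until it reaches zero, and vanishes afterwards. Let $\mathcal R=\{r\in\mathbb Z:\varepsilon/2\le2^r\le3n\}$. For $k\in\mathbb Z$ and $r\in\mathcal R$, define
\[
u_{kr}(z,T)=\varphi\Big(\frac{w(z,T;x_0)}{2^k}\Big)\varphi\Big(\frac{e(z,T)}{2^r}\Big),\qquad
H_{kr}(T)=\theta\Big(\frac{F(T)}{t\,2^{k+r}}\Big).
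\]
At any $(z,T)$, at most nine of the $u_{kr}$ are nonzero. Moreover $|\theta(s)|\le\min\{|s|,8\}$, and $\theta(s)=0$ for $|s|\ge8(n+1)$. Whatever the value of $F$, it follows that
\begin{equation}\label{eq:H}
\sum_{k,r}H_{kr}^2\lesssim|\mathcal R|\log n\lesssim\log^2(n/\varepsilon).
\end{equation}

\paragraph{Step 1: the test functions detect the event.} Let $\mathcal E$ be the event in the lemma, intersected with $\{|e|\le3n\}$. By \eqref{eq:update}, $\Delta=we$. If $u_{kr}(z,S)\ne0$, then it has the sign of $\Delta$, and $|\Delta|\le16\cdot2^{k+r}$. Since $\theta'\ge-1/n$, this gives $u_{kr}D_zH_{kr}\ge-16/(tn)$.

On $\mathcal E$, choose $k\in\mathbb Z$ and $r\in\mathcal R$ with $|w|/2^k$ and $|e|/2^r$ in $[1,2]$. Then $|u_{kr}|=1$, and both $|F(S)|$ and $|F(S+z)|$ are at most $8t\,2^{k+r}$. For this pair, $u_{kr}D_zH_{kr}=|\Delta|/(t\,2^{k+r})\ge1/t$. Consequently
\[
\one_{\mathcal E}\le\frac{144}n+t\sum_{k,r}u_{kr}(z,S)\,D_zH_{kr}(S).
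\]
Take expectations, and apply \eqref{eq:poisson}, the Cauchy--Schwarz inequality and \eqref{eq:H}:
\begin{equation}\label{eq:step1}
\PP(\mathcal E)\lesssim\frac1n+\frac{t\log(n/\varepsilon)}n\Big(\sum_{k,r}\E\,\delta(u_{kr})^2\Big)^{1/2}.
\end{equation}

\paragraph{Step 2: points at the same scales interact weakly.} We claim that $\sum_{k,r}Q(u_{kr})\lesssim\min\{1,\tau^2\}$. The sum has at most $18$ nonzero terms, each at most $4$, so we may assume $\tau\le1/2$.

Suppose $Q(u_{kr})\ne0$. Then for each $i=1,2$, the value $u_{kr}(z_i,\cdot)$ is nonzero before or after adding the other point. In particular $\min\{|e_i|,|e_i'|\}\le2^{r+2}$. By \eqref{eq:two},
\[
\max_i|e_i|\le2^{r+2}+\tau\max_i|e_i|.
\]
Hence $\max_i|e_i|\le2^{r+3}$, and $|e_i'-e_i|\le\tau2^{r+3}$ for both $i$. The same argument, with primed and unprimed quantities exchanged, gives $|w_i'-w_i|\le\tau2^{k+3}$. Each factor of $Q(u_{kr})$ is therefore at most $32\tau$, which proves the claim.

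By \eqref{eq:poisson} and \eqref{eq:omega}, we obtain $\sum_{k,r}\E\,\delta(u_{kr})^2\lesssim n+n^2\Omega\lesssim n^2\Omega$. Insert this in \eqref{eq:step1} and add $\PP(|e|>3n)\le\Omega$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

For classes $p\ne q$, let $f^{pq}$ and $e^{pq}$ be the prediction and residual for $\xi(z)=y_p-y_q$. A point of class $p$ is classified correctly exactly when $\chi_{pq}(f^{pq}(x))=1$ for all $q\ne p$. Here $\chi_{pq}(s)$ is $\one_{s\ge0}$ if $p<q$ and $\one_{s>0}$ if $p>q$. By \eqref{eq:pairs} and \eqref{eq:omega}, it suffices to bound the probability of $\{Q(h)\ne0,\ \tau\le1\}$.

On this event, let $p_i$ be the class of $z_i$. For each $i$ there is $q_i\ne p_i$ such that adding the other point changes $\chi_{p_iq_i}(f^{p_iq_i}(x_i))$. Put
\[
\gamma_i=f_S^{p_iq_i}(x_i),\qquad r_2=e^{p_1q_1}(z_2,S),\qquad r_1=e^{p_2q_2}(z_1,S).
\]
By \eqref{eq:update}, the increments $ar_2$ and $br_1$ are nonzero, $|\gamma_1|\le|ar_2|$ and $|\gamma_2|\le|br_1|$. Thus $|\gamma_1\gamma_2|\le|r_1r_2|$, so $|\gamma_i|\le|r_i|$ for some $i$. By symmetry, at the cost of a factor two, we may restrict to the case
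\begin{equation}\label{eq:order}
|\gamma_2|\le|r_2|.
\end{equation}

\paragraph{Large residuals: parts (a) and (c).} Condition on $z_1$, and apply Lemma~\ref{lem:lo} with $x_0=x_1$ and $t=1$ for each choice of $q_1$. The case $|r_2|\ge\varepsilon$ then has probability $\lesssim C\,\Omega^{1/2}\log(n/\varepsilon)$. In the remaining case \eqref{eq:order} gives $|\gamma_2|<\varepsilon$. This proves (c). Fixed score offsets change only the threshold $t_0$ in this argument.

If $C=2$, then $|r_2|=|1-\gamma_2|$, so \eqref{eq:order} forces $|r_2|\ge1/2$. Taking $\varepsilon=1/2$ proves (a).

\paragraph{Small residuals: part (b).} Take $\varepsilon=1/8$ above. For the remaining case, condition on $z_1$ and take a union bound over the at most $C^3$ choices of $(q_1,p_2,q_2)$. It then suffices to prove the following claim.

\medskip\noindent\emph{Claim.} Fix $x_0$, $\xi$, classes $p\ne q$ and a nondecreasing $\chi:\R\to\{0,1\}$. Let $H(T)=\chi(f_T^\xi(x_0))$ and $\gamma(z,T)=f_T^{pq}(x)$. Then, for an independent $z\sim\cD$,
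\begin{equation}\label{eq:claim}
\PP\big(y^*=p,\ D_zH(S)\ne0,\ |\gamma(z,S)|\le|e(z,S)|\le1/8\big)\lesssim\Omega^{1/4}\log n .
\end{equation}

For $P=(e,\gamma)\in\R^2$, let $v(P)=\min\{1,(2-4\|P\|)_+\}\,e/\|P\|$, with $v(0)=0$. With the convention $0/0=0$,
\begin{equation}\label{eq:lip}
|v(P')-v(P)|\lesssim\min\{1,\|P'-P\|/\|P\|\}\qquad\text{whenever }\|P\|\le1 .
\end{equation}
Define
\[
u(z,T)=\one_{y^*=p}\,\sgn\big(w(z,T;x_0)\big)\,v\big(e(z,T),\gamma(z,T)\big).
\]
When $u$ is nonzero it has the sign of $we$, so $u\,D_zH\ge0$ everywhere. On the event in \eqref{eq:claim} we have $u\,D_zH\ge1/\sqrt2$. By \eqref{eq:poisson}, the probability of that event is at most
\begin{equation}\label{eq:root}
\frac{\sqrt2}{n}\,\E|\delta(u)|\le\sqrt2\,\Big(\frac1n+\E\,Q(u)\Big)^{1/2}.
\end{equation}

To estimate $\E\,Q(u)$, take a fresh pair $z_1,z_2$ with the notation of \eqref{eq:two}. Write $\gamma_i=\gamma(z_i,S)$ and $P_i=(e_i,\gamma_i)$. The event $\tau>1/7$ contributes $O(\Omega)$. Suppose then that $\tau\le1/7$ and $Q(u)\ne0$. Both points have class $p$, so $e^{pq}(z_i,S)=1-\gamma_i$, and
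\[
P_1'-P_1=a\,(-e_2,1-\gamma_2),\qquad P_2'-P_2=b\,(-e_1,1-\gamma_1).
\]
Also $\min\{\|P_i\|,\|P_i'\|\}\le1/2$ for both $i$. Therefore $\max_i\|P_i\|\le\frac12+\frac17(1+\max_i\|P_i\|)$, which gives $\|P_i\|\le3/4$ and $|1-\gamma_i|\ge1/4$. In particular $\|P_1'-P_1\|\le8|a(1-\gamma_2)|$. By \eqref{eq:lip},
\[
|v(P_1')-v(P_1)|\lesssim X_1:=\min\Big\{1,\frac{|a\,e^{pq}(z_2,S)|}{|f_S^{pq}(x_1)|}\Big\}\one_{|e^{pq}(z_2,S)|\ge1/4}.
\]
The same holds for the second point, with $X_2$ defined symmetrically.

The signs of $w_1$ and $w_2$ cannot both change. If they did, \eqref{eq:two} would give $|w_1'|\le\tau|w_2'|$ and $|w_2'|\le\tau|w_1'|$. Then all four weights would vanish, and neither sign would change. So one factor of $Q(u)$ is at most $|v(P_i')-v(P_i)|$, and the other is at most $2$. Hence $Q(u)\lesssim X_1+X_2$.

Finally, apply Lemma~\ref{lem:lo} to $f^{pq}$ at the input $x_1$, with $\varepsilon=1/4$ and $t=1/s$. It gives $\PP(X_1\ge s)\lesssim s^{-1}\Omega^{1/2}\log n$ for $0<s\le1$. Integrating over $[1/n,1]$ yields $\E X_1\lesssim\Omega^{1/2}\log^2n$. Thus $\E\,Q(u)\lesssim\Omega^{1/2}\log^2n$, and \eqref{eq:root} proves the claim. \qed

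\subsection{Proof of Proposition~\ref{prop:loss}}
Writing $m(f)=\max\{1,\|f\|\}$, we have
\[
\pi(f')-\pi(f)=\frac{f'-f}{m(f)}+\pi(f')\,\frac{m(f)-m(f')}{m(f)},
\]
so $\|\pi(f')-\pi(f)\|\le2\|f'-f\|/m(f)$. Let $m_i=m(f_S(x_i))$. The residual of $z_i$ has norm at most $2m_i$. By \eqref{eq:update}, the two factors of $Q(h)$ are at most $4\Lambda|a|m_2/m_1$ and $4\Lambda|b|m_1/m_2$. Hence $Q(h)\le\min\{1,16\Lambda^2\tau^2\}$. Now use \eqref{eq:pairs} and \eqref{eq:omega}. \qed

\subsection{Proof of Proposition~\ref{prop:weights}}

The notation of this subsection is independent of the preceding ones. By continuity we may assume $\lambda>0$. By \eqref{eq:closed}, we must bound $\sum_{i\ne j}G_{ij}^2/G_{ii}^2$. We use Schur's product theorem freely. We also use the following identity: if $k_0\circ E=E\circ E=E$ and $k=(k_0+\mu E)/(1+\mu)$, then
\begin{equation}\label{eq:ridge}
(1+\mu)^2(2k-k\circ k)=(2k_0-k_0\circ k_0)+2\mu k_0+\mu^2E .
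\end{equation}

\paragraph{The Laplace kernel.} The representation
\[
2e^{-r}-e^{-2r}=\pi^{-1/2}\int_0^\infty e^{-tr^2}t^{-3/2}\big(e^{-1/(4t)}-e^{-1/t}\big)\,dt
\]
is a positive mixture of Gaussian kernels. By \eqref{eq:ridge} with $E=I$, the matrix $k=(\bm K+\lambda I)/(1+\lambda)$ satisfies $2k-k\circ k\succeq0$. Let $\alpha$ be the $j$-th column of $k^{-1}$. Lemma~\ref{lem:tensor} with $c_i=\alpha_i$ gives $\alpha^\top(k^\circ\circ k^\circ)\alpha\le2$. On the indices $i\ne j$, the matrix $k^\circ$ is a Schur complement, so its inverse is the corresponding block of $k^{-1}$. Lemma~\ref{lem:hadamard} now gives the bound $2$.

\medskip
The NTK is also singular at antipodal pairs. We treat it by adding the antipode of $x_j$ and comparing with a model kernel. From now on constants may depend on $L$, and $\lesssim$ between symmetric matrices refers to the positive semi-definite order. If $\lambda>1$, then $\|G\|\le1/\lambda$ and $G_{ii}\ge1/(\Theta_L(1)+\lambda)$, which suffices. So assume $0<\lambda\le1$.

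\paragraph{Step 1: a model kernel.} Let $k_0(u)=(1-\frac12\sqrt{1-u^2})^2$ and $s_0=2k_0-k_0^2$. Explicitly,
\begin{align*}
k_0(u)&=\tfrac54-\tfrac14u^2-(1-u^2)^{1/2}=\tfrac14+\tfrac14u^2+\tfrac18u^4+\cdots,\\
s_0(u)&=u^2+\tfrac12(1-u^2)^{3/2}-\tfrac1{16}(1-u^2)^2=\tfrac7{16}+\tfrac38u^2+\tfrac18u^4+\cdots.
\end{align*}
For even $m$, the coefficients of $u^m$ are positive and of order $(m+1)^{-3/2}$ and $(m+1)^{-5/2}$ respectively. By Lemma~\ref{lem:coef}, there are $b_0,b_1>0$ such that
\[
P(u)=\Theta_L(u)-(b_0+b_1u)k_0(u)
\]
has coefficients $O((m+1)^{-5/2})$.

Add an index $*$ with $x_*=-x_j$, and call $j$ and $*$ the \emph{poles}. Let $U$ be the matrix of inner products of the enlarged list, and apply functions to it entrywise. Let $E$ be the identity matrix with additional ones at $(j,*)$ and $(*,j)$. With $\mu=\lambda/(b_0+b_1)$, set
\[
B_{il}=b_0+b_1U_{il},\qquad k=\frac{k_0(U)+\mu E}{1+\mu},\qquad s=2k-k\circ k,
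\]
\[
A=\Theta_L(U)+\mu B\circ E=(1+\mu)\,B\circ k+P(U).
\]
On the original indices, $A=\bm K+\lambda I$. The eigenvalues of $B\circ E$ belong to $\{2b_0,2b_1,b_0+b_1\}$, so $A$ is positive definite. Comparing Taylor coefficients gives
\begin{equation}\label{eq:compare}
A\lesssim B\circ k\lesssim A,\qquad A\circ A\lesssim A,\qquad B\circ A\lesssim A .
\end{equation}
Here we used that the sequence $(m+1)^{-3/2}$ dominates its own convolution square up to a constant. The terms containing $E$ are block diagonal with blocks of size at most two, and are $\lesssim\mu I\lesssim\mu B\circ E$.

By \eqref{eq:ridge}, $s\gtrsim s_0(U)$. Split $P=P_+-P_-$ according to the signs of its coefficients. Then $P_\pm(U)\lesssim A$ and $P_\pm(U)\lesssim B\circ s$. The first bound implies $P_\pm(U)A^{-1}P_\pm(U)\lesssim P_\pm(U)$. With $\|\beta\|_M^2=\beta^\top M\beta$, we get
\begin{equation}\label{eq:smooth}
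\|P(U)\beta\|_{A^{-1}}\lesssim\|\beta\|_{B\circ s}\qquad\text{for all }\beta.
\end{equation}
Similarly, let $q_i=q(U_{ij})$ for a fixed polynomial $q$ of degree at most two. Then $qq^\top\lesssim\one\one^\top+U+U\circ U$, so
\begin{equation}\label{eq:poly}
qq^\top\lesssim B\circ s,\qquad qq^\top\lesssim A .
\end{equation}

\paragraph{Step 2: conditioning on the poles.} Write $B_{il}=\langle v_i,v_l\rangle$ with $v_i=(\sqrt{b_0},\sqrt{b_1}x_i)$. For $v\in\R^{1+d}$, let $v^\perp$ be its component orthogonal to $v_j$ and $v_*$. Write $k_{il}=\langle a_i,a_l\rangle$ with unit vectors $a_i$. Since $k_{j*}=1$, we have $a_*=a_j$. Put $a_i^\circ=a_i-k_{ij}a_j$, and let $k^\circ$ be the Gram matrix of these vectors.

Since $k\succeq c^2\,U\circ U$ for some $c\gtrsim1$, we may choose $a_i$ to have the matrix $c\,x_ix_i^\top$ as a direct summand. On that summand define
\[
\mathcal L\big((t,x)\otimes Y\big)=c^{-1}\big(0,\ \langle x_j,Yx_j\rangle x-\langle x,x_j\rangle Yx_j\big),
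\]
and extend $\mathcal L$ by zero. This linear map has norm at most $2/c$ and satisfies
\begin{equation}\label{eq:L}
\mathcal L(v_i\otimes a_i)=0,\qquad \mathcal L(v\otimes a_j)=v^\perp .
\end{equation}
We also have $s\gtrsim U\circ U$. So the same construction applies to unit vectors $\tilde a_i$ with Gram matrix $s$.

Let $A^\circ$ be the Schur complement of $A$ obtained by eliminating the poles, padded with zeros. Thus $\|\beta\|_{A^\circ}$ is the minimum of $\|\beta\|_A$ over all choices of $\beta_j$ and $\beta_*$. It follows that
\begin{equation}\label{eq:max}
0\preceq M\preceq A\ \text{ and }\ M\text{ vanishes on the rows }j,*\quad\Longrightarrow\quad M\preceq A^\circ .
\end{equation}
For any $\beta$, write $\sum_i\beta_iv_i\otimes a_i=X^\circ+v\otimes a_j$ with $X^\circ=\sum_i\beta_iv_i\otimes a_i^\circ$. By \eqref{eq:L}, $\|v^\perp\|\lesssim\|X^\circ\|$. The rest of $v$ can be removed by changing $\beta_j$ and $\beta_*$. Together with \eqref{eq:compare}, this shows $A^\circ\lesssim B\circ k^\circ$. Moreover, \eqref{eq:compare} and \eqref{eq:max} give $B\circ A^\circ\lesssim A^\circ$. Hence
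\begin{equation}\label{eq:square}
A^\circ\circ A^\circ\lesssim A^\circ\circ B\circ k^\circ\lesssim A^\circ\circ k^\circ\lesssim B\circ k^\circ\circ k^\circ .
\end{equation}

\paragraph{Step 3: an approximate column of $\Gamma=A^{-1}$.} Fix a pole $p$, and let $\bm e_p$ be its coordinate vector. Choose $\zeta\in\R^{1+d}$ with $\|\zeta\|\lesssim1$ and $\langle\zeta,v_i\rangle=(1+U_{ip})/2$ for all $i$. The matrix $B\circ k^\circ\gtrsim A^\circ$ is positive definite off the poles. So there are numbers $\beta_i$, $i\ne j,*$, for which
\[
X=\sum_{i\ne j,*}\beta_iv_i\otimes a_i^\circ+\zeta\otimes a_j
\]
is orthogonal to $v_i\otimes a_i$ for all $i\ne j,*$. By the choice of $\zeta$, we then have $\langle X,v_i\otimes a_i\rangle=\one_{i=p}$ for every $i$, including the poles.

Rewrite $X=\sum_{i\ne*}c_i\otimes a_i$, where $c_i=\beta_iv_i$ for $i\ne j$. Lemma~\ref{lem:tensor} applies with $F_j=\zeta$ and gives
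\[
\|\beta\|_{B\circ k^\circ\circ k^\circ}^2+\Big\|\sum_{i\ne*}c_i\otimes\tilde a_i\Big\|^2\le2\|\zeta\|^2\lesssim1 .
\]
The first term does not involve the coordinates at the poles. Applying the version of \eqref{eq:L} for $\tilde a_i$ to the second term shows $\|c_j^\perp\|\lesssim1$. Define $\beta_j$ and $\beta_*$ by $c_j=\beta_jv_j+\beta_*v_*+c_j^\perp$. Then
\[
\|\beta\|_{B\circ s}=\Big\|\sum_{i\ne*}c_i\otimes\tilde a_i-c_j^\perp\otimes\tilde a_j\Big\|\lesssim1,
\qquad
\big((B\circ k)\beta\big)_i=\one_{i=p}-\langle c_j^\perp\otimes a_j,\,v_i\otimes a_i\rangle .
\]
The vector formed by the last inner products has $(B\circ k)^{-1}$-norm at most $\|c_j^\perp\|$. With \eqref{eq:compare} and \eqref{eq:smooth}, we conclude that
\[
\Big\|\Gamma\bm e_p-\frac{\beta}{1+\mu}\Big\|_A=\Big\|\bm e_p-\frac{A\beta}{1+\mu}\Big\|_{A^{-1}}\lesssim1 .
\]
Now use \eqref{eq:square} for $\beta$, use $A^\circ\circ A^\circ\preceq A\circ A\lesssim A$ for the difference, and use \eqref{eq:poly} for both. This gives
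\begin{equation}\label{eq:column}
\|\Gamma\bm e_p\|_{A^\circ\circ A^\circ}\lesssim1,\qquad |q^\top\Gamma\bm e_p|\lesssim1 .
\end{equation}
Off the poles, the inverse of $A^\circ$ is the corresponding block of $\Gamma$. Lemma~\ref{lem:hadamard} therefore yields
\begin{equation}\label{eq:offpoles}
\sum_{i\ne j,*}\Gamma_{ip}^2/\Gamma_{ii}^2\lesssim1\qquad(p=j,*).
\end{equation}

\paragraph{Step 4: removing the antipode.} Let $h_i=(1-U_{ij})/2$ and $g=h-\bm e_*$. The vector $g$ vanishes at both poles. By \eqref{eq:poly} and $\Gamma_{**}\ge1/A_{**}\gtrsim1$, we have $g^\top\Gamma g\lesssim\Gamma_{**}$. Since $gg^\top\preceq(g^\top\Gamma g)A$, \eqref{eq:max} gives $gg^\top\lesssim\Gamma_{**}A^\circ$. Taking entrywise squares and using \eqref{eq:column}, we find $|\sum_i\Gamma_{ij}g_i^2|\lesssim\Gamma_{**}$. But $g_i^2=h_i^2-\one_{i=*}$, and $|\sum_i\Gamma_{ij}h_i^2|\lesssim1$ by \eqref{eq:column}. Hence
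\begin{equation}\label{eq:antipode}
|\Gamma_{*j}|/\Gamma_{**}\lesssim1 .
\end{equation}

Regard $A$ as the covariance of a centred Gaussian vector. Let $\omega_l^V(i)$ be the coefficient of coordinate $l$ in the conditional expectation of coordinate $i$ given the coordinates in $V$. For $i\ne j,*$, let $V$ be the original index set without $i$. The tower property gives
\[
\ell_j(x_i;T-z_i)=\omega_j^V(i)=-\frac{\Gamma_{ij}}{\Gamma_{ii}}-\frac{\Gamma_{i*}}{\Gamma_{ii}}\,\omega_j^V(*).
\]
By \eqref{eq:antipode}, applied to the list $T-z_i$, we have $|\omega_j^V(*)|\lesssim1$. Square, sum over $i$ and use \eqref{eq:offpoles}. \qed

\subsection{Proof of Theorem~\ref{thm:ntk}}
Two applications of \eqref{eq:mecke}, followed by Proposition~\ref{prop:weights} for the list $S+z_2$, give
\[
\E\,W(x_1;S)=n\,\E\,w(z_2,S;x_1)^2=\E\sum_{z=(x,y)\in S}w(z_2,S-z;x)^2\le M_L .
\]
So $\Omega_n\le(1+M_L)/n$, and $\Omega_n\le3/n$ for the Laplace kernel. Theorem~\ref{thm:general} and Proposition~\ref{prop:loss} give the three bounds. Given $N=m$, the sample is i.i.d.\ of size $m$. By Stirling's formula, $\PP(N=m)\gtrsim n^{-1/2}$ for $n\le m\le n+\sqrt n$. The averaged bounds follow. \qed

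\subsection{Proof of Proposition~\ref{prop:lower}}
(a) Let the input be uniform on $2M$ orthonormal vectors, half of them in each class, and let $M\to\infty$. With probability tending to one, the training inputs are distinct. At an unseen input all weights are then equal and positive, so the model takes a majority vote. With probability $\gtrsim n^{-1/2}$ the sample is nonempty and exactly balanced. In that case every held-out point is outvoted, so $\Aloo=0$, whereas $\Atest\to1/2$.

(b) Let $\bm e_0,\dots,\bm e_M$ be orthonormal. Class $2$ is the single point $t\bm e_0$, with mass $1/n$. Class $1$ is uniform on $R\bm e_1,\dots,R\bm e_M$. The kernel value between distinct points of class $1$ is $\epsilon=e^{-\sqrt2R}$. For large $R$ we can choose $t$ so that the kernel value between the classes is $\eta=(n-\frac32)\epsilon$.

Train on the point of class $2$ and $k$ distinct points of class $1$. By symmetry the interpolation conditions reduce to two linear equations. Solving them shows that, at an unseen point of class $1$,
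\[
f^{12}=\frac{k(\epsilon-\eta^2)-\eta(1-\epsilon)}{1+(k-1)\epsilon-k\eta^2}.
\]
For large $R$, this is positive when $k=n-1$ and negative when $k=n-2$. As $M\to\infty$, the probability that the sample has this form with $k=n-1$ tends to $(1-1/n)^{n-1}>1/3$. The full model is then correct everywhere. Every held-out point of class $1$ is misclassified. So is the held-out point of class $2$, which is predicted with positive weights from class $1$ alone. \qed

\subsection{Proof of Proposition~\ref{prop:spike}}
Let $C=2$ and let all points have class $1$. Let $x=(R^{-k}\phi_k)_{k\le2n}$, where $\phi_1=1+\gamma/\sqrt n$ and $\gamma,\phi_2,\dots,\phi_{2n}$ are independent standard Gaussians. By the Cauchy--Binet formula, as $R\to\infty$ the minimum-norm interpolant of $m\le2n$ points converges almost surely to the interpolant in the span of $\phi_1,\dots,\phi_m$. Ties have probability zero, so it suffices to treat this limit. We work uniformly over $|m-n|\le\sqrt n$ as $n\to\infty$.

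Let $\bm\phi\in\R^m$ be the first feature column, and let $p$ be the projection of $\one$ onto $\bm\phi^\perp$. Then $\|p\|\to1$ in probability. In an orthonormal basis of $\bm\phi^\perp$, the projections of columns $2,\dots,m$ form a square standard Gaussian matrix $Z$. We use a standard fact: for a fixed unit vector $o$, both $1/\|Z^{-1}o\|$ and $1/\|Z^{-\top}o\|$ are distributed as $|\mathcal N(0,1)|$.

The full model has coefficients $\beta=Z^{-1}p$ on $\phi_2,\dots,\phi_m$. The event $\mathcal E=\{10\le\|\beta\|\le20\}$ has probability $\gtrsim1$. The components of the Gaussian columns along $\bm\phi$ are independent of $Z$, so on $\mathcal E$ the coefficient of $\phi_1$ is $1+o_{\PP}(1)$. Hence, on $\mathcal E$, $\Atest\le\PP(\mathcal N(0,1)\le0.1)+o_{\PP}(1)\le0.6+o_{\PP}(1)$.

The LOO models use the first $m-1$ features. Let $v$ be a unit vector orthogonal to those columns. The residual at the held-out point $i$ is $\langle v,p\rangle/v_i$. If $o$ is the last coordinate vector, then $|\langle v,p\rangle|=|\langle o,\beta\rangle|/\|Z^{-\top}o\|$. The law of $\beta$ is rotation invariant. So for each fixed $t\ge1$ and all large $n$,
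\[
\PP\big(\mathcal E,\ |\langle v,p\rangle|\le0.1/\sqrt m\big)\ge\PP\big(\mathcal E,\ |\langle o,\beta\rangle|\le0.1/(t\sqrt m)\big)-2e^{-t^2/2}\ge c/t-2e^{-t^2/2},
\]
with an absolute $c>0$. Fix $t$ so that the right side is positive. The vector $v$ is uniform on the unit sphere of $\bm\phi^\perp$, up to sign. Hence, with probability tending to one, at most $m/10$ of its coordinates satisfy $|v_i|\le0.1/\sqrt m$. On the displayed event, all other points have residual smaller than $1$ in absolute value and are classified correctly. So with probability $\gtrsim1$ we have $\Aloo\ge0.9$ and $\Atest\le0.7$. \qed

\section{Additional Lemmas}

The first lemma is standard \citep{last}.

\begin{lemma}\label{lem:poisson}
For nonnegative or bounded $g$,
\begin{equation}\label{eq:mecke}
\E\sum_{z\in S}g(z,S-z)=n\,\E\,g(z_1,S).
\end{equation}
For bounded $u$ and $H$, we have $\E[H\delta(u)]=n\,\E[u(z_1,S)D_{z_1}H]$ and
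\[
\E\,\delta(u)^2=n\,\E\,u(z_1,S)^2+n^2\,\E\big[D_{z_2}u(z_1,S)\,D_{z_1}u(z_2,S)\big].
\]
\end{lemma}
\begin{proof}
Equation \eqref{eq:mecke} follows from $m\PP(N=m)=n\PP(N=m-1)$. Applying it to $g(z,T)=u(z,T)H(T+z)$ gives the second identity. For the third, expand $\delta(u)^2$ and apply \eqref{eq:mecke} once or twice to each term. The diagonal terms give $n\E\,u(z_1,S)^2$. The others give $n^2$ times
\[
\E\big[u(z_1,S+z_2)u(z_2,S+z_1)-2u(z_1,S)u(z_2,S+z_1)+u(z_1,S)u(z_2,S)\big].
\]
Symmetrizing the middle term completes the proof.
\end{proof}

\begin{lemma}\label{lem:hadamard}
If $A$ is positive definite, then $\alpha^\top(A\circ A)\alpha\ge\sum_i\alpha_i^2/(A^{-1})_{ii}^2$ for every $\alpha$.
\end{lemma}
\begin{proof}
Let $\sigma_i=(A^{-1})_{ii}^{-1/2}$ and $X=\sum_i\alpha_i(A^{1/2}\bm e_i)\otimes(A^{1/2}\bm e_i)$, so that $\|X\|^2=\alpha^\top(A\circ A)\alpha$. The tensors $\sigma_i(A^{-1/2}\bm e_i)\otimes\bm e_i$ are orthonormal, and their inner products with $X$ are $\alpha_i\sigma_i(A^{1/2})_{ii}$. Jensen's inequality for $t\mapsto t^{-1/2}$, applied to the spectral measure of $A^{-1}$ at $\bm e_i$, gives $(A^{1/2})_{ii}\ge\sigma_i$. Bessel's inequality finishes the proof.
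\end{proof}

\begin{lemma}\label{lem:tensor}
Let $k$ be positive semi-definite with unit diagonal, and fix an index $j$. Put $s=2k-k\circ k$ and $k^\circ_{il}=k_{il}-k_{ij}k_{lj}$. Let $c_i$ be Euclidean vectors and $F_i=\sum_lk_{il}c_l$. If $\langle c_i,F_i\rangle=0$ for all $i\ne j$, then
\[
\sum_{i,l}\langle c_i,c_l\rangle\big((k^\circ_{il})^2+s_{il}\big)\le2\|F_j\|^2 .
\]
\end{lemma}
\begin{proof}
Write $k_{il}=\langle a_i,a_l\rangle$ and $J=\langle c_j,F_j\rangle=\sum_{i,l}\langle c_i,c_l\rangle k_{il}$. Consider
\[
X=\sum_ic_i\otimes a_i\otimes a_i,\qquad Y=\sum_ic_i\otimes(a_i\otimes a_j+a_j\otimes a_i).
\]
Then
\[
\|X\|^2=2J-\sum_{i,l}\langle c_i,c_l\rangle s_{il},\qquad \langle X,Y\rangle=2\sum_ik_{ij}\langle c_i,F_i\rangle=2J,\qquad \|Y\|^2=2J+2\|F_j\|^2 .
\]
Hence $\|X-Y\|^2=2\|F_j\|^2-\sum_{i,l}\langle c_i,c_l\rangle s_{il}$. Project the last two tensor factors onto $a_j^\perp$. This annihilates $Y$, and the image of $X$ has squared norm $\sum_{i,l}\langle c_i,c_l\rangle(k^\circ_{il})^2$.
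\end{proof}

The last lemma follows the approach of \citet{cx}.

\begin{lemma}\label{lem:coef}
For $L\ge3$, all Taylor coefficients $\kappa_m$ of $\Theta_L$ are positive, and
\[
\kappa_m=(\alpha_++(-1)^m\alpha_-)\,m^{-3/2}+O(m^{-5/2})\qquad\text{with }\alpha_+>|\alpha_-| .
\]
\end{lemma}
\begin{proof}
Let $\mathcal P$ be the algebra of holomorphic functions on the unit disc that continue across every boundary point other than $\pm1$, and that near $\pm1$ are convergent power series in $\sqrt{1\mp u}$. By singularity analysis \citep[Theorem~VI.5]{fs}, the coefficients of every function in $\mathcal P$ have an expansion of the displayed form. Here $\alpha_\pm$ is $-1/(2\sqrt\pi)$ times the coefficient of $\sqrt{1\mp u}$.

The functions $g_0$ and $g_1$ belong to $\mathcal P$ and have nonnegative coefficients summing to one. For $l\ge2$, the constant and linear coefficients of $\rho_l$ are positive, so $|\rho_l|<1$ on the closed disc except at $1$. Suppose that $\rho_l\in\mathcal P$ and that $1-\rho_l=(1-u)(1+O(\sqrt{1-u}))$ near $1$. Both hold for $\rho_2=g_1$. Then $\sqrt{1-\rho_l}$ is a convergent series in $\sqrt{1-u}$ near $1$. At every other boundary point, $g_0$ and $g_1$ are holomorphic at $\rho_l(u)$. So $g_0(\rho_l)$ and $\rho_{l+1}$ belong to $\mathcal P$, and the hypothesis persists. By induction, $\Theta_L\in\mathcal P$.

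Since $\Theta_2(0)>0$ and $g_0(\rho_l(0))\ge1/2$, the series $\Theta_L$ dominates a positive multiple of $g_0(g_1(u))$ coefficientwise when $L\ge3$. All coefficients of $g_0(g_1(u))$ are positive, because $g_0$ is not a polynomial and $g_1(u)=1/\pi+u/2+\cdots$. Its coefficient of $\sqrt{1-u}$ is $-\sqrt2/\pi$. It has no $\sqrt{1+u}$ term, because $g_1'=g_0$ is bounded near $-1$. Its coefficients are therefore of order $m^{-3/2}$ along both parities. This forces $\alpha_+>|\alpha_-|$ for $\Theta_L$.
\end{proof}

\end{document}
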